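# One Gradient Step Suffices for Learning the Sum/Parity Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

An easy task in the training data can make a hard task learnable. The main theorem of *Implicit Intermediate Supervision for Learning Complex Functions* makes this precise: SGD on a two-layer network efficiently learns the parity of a hidden set of bits if some of the examples are labeled by the sum of those bits. The original proof analyzes a feature-learning step and then a long phase of convex optimization. We give a short proof with no second phase. From a suitable initialization, one gradient step turns the network into a fixed 2-Lipschitz function of an empirical mean, so the theorem follows from Hoeffding's inequality and the triangle inequality. The architecture, data, loss and update rule are unchanged. The argument also lowers the batch size from order $n^8$ to order $n^3$, up to a logarithm, and the number of iterations from $O(n^7/\epsilon^2)$ to one.

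## 1 Introduction

Language models are trained on many tasks at once, and what they learn from a simple task may help with a harder one. Anonymous (n.d.), which we call the *source paper*, names this effect implicit intermediate supervision and proves that it occurs in a Boolean model. The hard task is the *Parity* of an unknown half of the input bits, and the easy task is the *Sum* of the same bits. Its Theorem 1 says that, for some initialization and learning-rate schedule, SGD learns a mixture of the two in polynomial time.

The original proof first shows that one gradient step approximately reveals the hidden set. It then shows that random biases cover every required threshold, constructs good output weights, and bounds their error neuron by neuron. Finally, it estimates the norm of these weights and the smoothness of the loss, and applies a convergence theorem for convex SGD.

Our starting point is that the good output weights do not depend on the hidden set, so they can be put in place at initialization. They might be expected to disturb the first gradient. However, the required function can be built entirely from ReLUs with negative biases, and these are inactive while the first layer is zero. The first step therefore sees a linear model. That same step activates the ReLUs, and the network then solves both tasks.

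### 1.1 Contributions

1. We prove the source paper's theorem with Hoeffding's inequality as the only outside result. The covering argument, the neuron-by-neuron estimates, the norm and smoothness bounds, and the SGD convergence theorem all drop out.
2. The proof gives better parameters: width $n/2$, one step, batch size $O(n^3\log(n/\delta)/(\epsilon p^2))$ and failure probability $\delta$.
3. In a supplement that the main proof does not use, we show that the output weights can also be learned from zero within the original bounds.

### 1.2 Related Work

**Implicit Supervision.** The only earlier proof of the theorem that we know is the source paper's. We keep three of its ideas: the first gradient is proportional in expectation to the Sum weights, Hoeffding's inequality controls its fluctuations, and the task bit sends the two tasks to opposite half-lines. We prove what we need of them below.

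**Learning Parities in Two Phases.** Finding features first and then fitting the output layer by convex optimization is a standard method. Daniely & Malach (2020), Barak et al. (2022) and Abbe et al. (2023) all use versions of it.

**Learning Parities in One Step.** The closest precedent for our argument is Malach et al. (2021, Section 3), to whom we owe the idea of a model that is linear at initialization and computes a parity after one step. They treat sparse parities of biased bits, using a purpose-built network of logarithmic depth with a fixed parity module. Here the idea is carried out inside the prescribed two-layer network, and the linear regime remains in use after training to answer the Sum task. Writing parity as a piecewise-linear function of the sum is also standard (Shalev-Shwartz et al., 2017; Barak et al., 2022). The expansion by slope changes that we use appears, for example, in Zhang & Liu (2026, Appendix A.2).

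## 2 Theory

We recall the setting of the source paper, then state the theorem and the two lemmas behind it.

### 2.1 Data Distributions

Let $n=2m$ and $p\in(0,1]$. As in the source paper, the unknown vector $w^*\in\{0,1\}^n$ always has exactly $m$ ones, and we call the corresponding bits *active*. An input is $x=(x_0,x_1,\dots,x_n)\in\{\pm1\}^{n+1}$. Under the mixture $\mathcal D_{w^*}$, the bits $x_1,\dots,x_n$ are independent and uniform, and the task is chosen independently of them:

- **Sum**, with probability $p$: $\;x_0=1$ and $y=\sum_{i=1}^n w_i^*x_i-m$.
- **Parity**, with probability $1-p$: $\;x_0=-1$ and $y=\prod_{i:\,w_i^*=1}x_i$.

Under either task, and hence under the mixture, $|y|\le n$ and $\mathbb E[xx^\top]=I$.

### 2.2 Network Architecture and Training

With $\sigma(z)=\max(z,0)$, the network of width $k$ is

$$g_\theta(x)=u^\top Wx+v^\top\sigma(Wx+b),$$

where $\theta=(W,u,v,b)$, $W\in\mathbb R^{k\times(n+1)}$ and $u,v,b\in\mathbb R^k$. The loss is $\ell(\hat y,y)=\frac12(\hat y-y)^2$, and $L_{\mathcal D_{w^*}}(g)$ is the expected loss of $g$. At step $t=0,1,\dots$, SGD draws a fresh batch $S_t$ of $B$ independent examples and sets

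$$\theta^{(t+1)}=\theta^{(t)}-\frac{\eta_t}{B}\sum_{(x,y)\in S_t}\nabla_\theta\,\ell\big(g_{\theta^{(t)}}(x),y\big).$$

Its output is $\bar\theta=\frac1T\sum_{t=1}^T\theta^{(t)}$. The source paper permits a separate step size for each layer, but scalar step sizes suffice for Theorem 1.

### 2.3 Results

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, $n\ge2\log_2(1/\epsilon)$ and $k\ge n/2$. There are a deterministic initialization and a learning-rate schedule, depending only on $n,k,p$, with the following property. For every $w^*$, every $T\ge1$ and every*

$$B\ \ge\ \frac{50\,n^2(n+1)}{\epsilon p^2}\,\log\frac{2(n+1)}{\delta},$$

*SGD on $\mathcal D_{w^*}$ achieves $L_{\mathcal D_{w^*}}(g_{\bar\theta})\le\epsilon$ with probability at least $1-\delta$.*

This contains the original theorem, which has $k\ge n\log(n/\delta)$, $T=O(n^7/\epsilon^2)$, $B=O(n^8/(\epsilon p^2))$ and success probability $1-4T\delta$. The original bound on $B$ suppresses a logarithm: Claim 1 in its proof asks for $B\ge4n^8\log(2nk/\delta)/(\epsilon p^2)$, which always exceeds our requirement.[^1]

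[^1]: Some dependence on $\delta$ is unavoidable. With probability $2^{-nBT}$, every training input has $x_1=\dots=x_n=1$, and then the labels do not depend on $w^*$. Distinct targets are at $L^2$ distance at least $\sqrt2$, so no predictor has loss below $1/4$ on two of them. For $\epsilon<1/4$, some target therefore has failure probability at least $2^{-nBT-1}$.

The proof is built on one function of one variable. Suppose $n\ge4$; the case $n=2$ is treated at the end of Appendix A. Let $h:\mathbb R\to\mathbb R$ be the continuous piecewise-linear function with breakpoints $(t_1,\dots,t_m)=(1,2,4,6,\dots,n-2)$ such that

$$h(z)=z\quad\text{for }z\le1,\qquad\qquad h(2r)=(-1)^{m-r}\quad\text{for }r=1,\dots,m.$$

From left to right, its slopes are $1$, then $0$ or $-2$, then $\pm1$ alternately. Hence **$h$ is 2-Lipschitz**. If $a_j$ is the change of slope at $t_j$, then

$$h(z)=z+\sum_{j=1}^m a_j\,\sigma(z-t_j).\tag{1}$$

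The first lemma says that $h$ recovers almost every label from a single linear form, whose coefficients are an expectation.

**Lemma 2.** *Let $n\ge4$ and $w=(-m,w_1^*,\dots,w_n^*)$. Under $\mathcal D_{w^*}$,*

$$\mathbb E[yx]=pw\qquad\text{and}\qquad\mathbb E\big[(h(\langle w,x\rangle)-y)^2\big]\le2^{-m}.$$

The second says that one step of SGD replaces this expectation by a sample mean.

**Lemma 3.** *Let $n\ge4$ and $k\ge m$. There are an initialization and a step size $\eta_0$, depending only on $n,k,p$, such that for every batch $S_0$,*

$$g_{\theta^{(1)}}(x)=h(\langle\hat w,x\rangle),\qquad\text{where}\quad\hat w=\frac1{pB}\sum_{(x',y')\in S_0}y'x'.$$

Since $h$ is Lipschitz and $\hat w$ concentrates around $w$, Theorem 1 follows. Appendix A gives the complete proofs.

The initialization in Lemma 3 computes the zero function and carries no information about $w^*$. It does encode the shape of $h$, as the theorem allows. The source paper tailors its biases to the tasks but starts from $v=0$. The next statement, proved in Appendix B, shows that presetting $v$ is only a convenience.

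**Proposition 4.** *Let $n\ge4$, and let $\epsilon,\delta,n,k$ be as in Theorem 1. There are an initialization with $v=0$ and a schedule, both independent of $w^*$, for which $T=\lceil2500n^4/\epsilon\rceil$ steps with $B\ge Cn^4\log(n/\delta)/(\epsilon p^2)$ give $L_{\mathcal D_{w^*}}(g_{\bar\theta})\le\epsilon$ with probability at least $1-3T\delta$. Here $C$ is an absolute constant.*

## 3 Discussion

The proof isolates what the easy task supplies. Outside an event of probability at most $2^{-n/2}$, both labels are the same function of the same linear form. Parity examples contribute nothing to $\mathbb E[yx]$, while Sum examples contribute exactly the coefficients of that form. Learning the mixture thus reduces to estimating a mean, and the factor $1/p^2$ arises because that mean is scaled by $p$.

Like the original theorem, ours concerns a designed initialization and schedule. It does not address standard random initializations or the transformers in the source paper's experiments.

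## References

Emmanuel Abbe, Elisabetta Cornacchia, and Aryo Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*, 2023. arXiv:2306.16921.

Anonymous. Implicit intermediate supervision for learning complex functions. Manuscript under double-blind review, n.d.

Boaz Barak, Benjamin L. Edelman, Surbhi Goel, Sham Kakade, Eran Malach, and Cyril Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. *NeurIPS*, 2022. arXiv:2207.08799.

Amit Daniely and Eran Malach. Learning parities with neural networks. *NeurIPS*, 2020. arXiv:2002.07400.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Eran Malach, Pritish Kamath, Emmanuel Abbe, and Nathan Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. *ICML*, 2021. arXiv:2103.01210.

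Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Shai Shalev-Shwartz, Ohad Shamir, and Shaked Shammah. Failures of gradient-based deep learning. *ICML*, 2017. arXiv:1703.07950.

Gongyue Zhang and Honghai Liu. The conflict between logic and memory: Training conditions for optimizer-dependent rule acquisition. arXiv:2610.00403, 2026.

## A Proofs

We initialize with

$$W=0,\qquad u_j=\frac1k,\qquad(v_j,b_j)=\begin{cases}(a_j,\,-t_j)&j\le m,\\(0,\,-2n)&j>m.\end{cases}$$

The step sizes are $\eta_0=k/p$ and $\eta_t=0$ for $t\ge1$, so $\bar\theta=\theta^{(1)}$ for every $T$.

*Proof of Lemma 2.* On the Sum task, $y=\langle w,x\rangle\le0$. Hence $h(\langle w,x\rangle)=y$, and the conditional mean of $yx=xx^\top w$ is $w$.

On the Parity task, $y$ is a product of $m\ge2$ independent uniform signs, so the conditional mean of $yx$ is $0$. If $r$ of the active bits equal $+1$, then $\langle w,x\rangle=2r$ and $y=(-1)^{m-r}$. Thus $h(\langle w,x\rangle)=y$ unless $r=0$. That event has probability $2^{-m}$, and on it the error is $|h(0)-y|=1$. ∎

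*Proof of Lemma 3.* At initialization $Wx=0$ and every bias is negative, so every ReLU has value zero and derivative zero. Therefore $g_\theta(x)=0$, the gradients of $g_\theta(x)$ in $u,v,b$ vanish, and its gradient in the $j$-th row of $W$ is $u_jx=x/k$.

The gradient of the loss in each row is then $-yx/k$. A step of size $k/p$ sets every row to $\hat w$ and leaves $u,v,b$ unchanged. Since $\sum_ju_j=1$, equation (1) gives the claim. ∎

We use Hoeffding's (1963) inequality in the following form. The mean of $B$ independent random variables in $[-c,c]$ differs from its expectation by more than $\tau$ with probability at most $2\exp(-B\tau^2/(2c^2))$.

*Proof of Theorem 1.* Let $n\ge4$. By Lemma 2, each $\hat w_i$ is a mean of $B$ independent variables in $[-n/p,n/p]$ with expectation $w_i$. Apply Hoeffding's inequality with $\tau^2=\epsilon/(25(n+1))$ to each of the $n+1$ coordinates:

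$$\Pr\Big[\|\hat w-w\|_2>\tfrac15\sqrt\epsilon\Big]\le2(n+1)\exp\Big(-\frac{B\epsilon p^2}{50n^2(n+1)}\Big)\le\delta.\tag{2}$$

By Lemma 3 and the triangle inequality in $L^2(\mathcal D_{w^*})$,

$$\begin{aligned}\sqrt{2L_{\mathcal D_{w^*}}(g_{\bar\theta})}&\le\big\|h(\langle\hat w,x\rangle)-h(\langle w,x\rangle)\big\|_{L^2}+\big\|h(\langle w,x\rangle)-y\big\|_{L^2}\\&\le2\|\hat w-w\|_2+\sqrt\epsilon.\end{aligned}\tag{3}$$

For the first term we used that $h$ is 2-Lipschitz and $\mathbb E[xx^\top]=I$. For the second we used Lemma 2 and $2^{-m}\le\epsilon$. By (2), with probability at least $1-\delta$ the loss is at most $\frac12(\frac75)^2\epsilon<\epsilon$.

If $n=2$, the parity is a single bit and the hypothesis forces $\epsilon\ge\frac12$. Keep $W=0$ and $u_j=1/k$, and take $v=0$, $b_j=-1$ and $\eta_0=k$. The computation in Lemma 3 now holds with $h(z)=z$ and $\hat w=\frac1B\sum_{S_0}yx$, whose expectation is $w:=(-p,w^*)$. The error $\langle w,x\rangle-y$ equals $1-p$ on Sum examples and $p$ on Parity examples, so its mean square is $p(1-p)\le\epsilon$. Hence (2) and (3) hold as written. ∎

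## B Learning the Output Weights

Theorem 1 does not depend on this appendix. The argument combines (3) with the usual potential analysis for smooth losses (Shalev-Shwartz & Ben-David, 2014, Chapter 14).

*Proof of Proposition 4.* Use the initialization and first step of Appendix A, but with $v=0$. Afterwards update only $v$, with step size $\eta=1/(20n^3)$. The first gradient does not depend on $v$, so every row of $W$ again becomes $\hat w$. For large $C$, the argument for (2) gives $\|\hat w-w\|_2\le\sqrt\epsilon/25$ with probability at least $1-\delta$. Fix such a $\hat w$.

Write $L(v)$ for the population loss and $L_t(v)$ for the average loss on $S_t$. Both are convex. Let $a=(a_1,\dots,a_m,0,\dots,0)$. Then $\|a\|_2^2\le5n$ because $|a_j|\le3$, and $L(a)\le0.6\epsilon$ by (3).

Since $\langle\hat w,x\rangle\le2n$, the vector $\sigma(Wx+b)$ has at most $m$ nonzero entries and squared norm at most $2n^3$. Hence $\|\nabla L_t\|_2^2\le4n^3L_t$. Put $\Delta_t=\|v^{(t)}-a\|_2^2$. Expanding the square and using convexity gives

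$$\Delta_{t+1}\le\Delta_t-1.8\,\eta L_t(v^{(t)})+2\eta L_t(a).\tag{4}$$

For any fixed $v$ with $\|v-a\|_2^2\le200n$, the loss on each example lies in $[0,M]$ for some $M=O(n^4)$, so its variance is at most $ML(v)$. Bernstein's inequality bounds the probability that $|L_t(v)-L(v)|>d$ by $2\exp\big(-Bd^2/(2ML(v)+2Md/3)\big)$. For $d=0.1L(v)+0.04\epsilon$, this is at most $2\exp(-B\epsilon/(525M))$. Thus, for large $C$, with probability at least $1-\delta$,

$$|L_t(v)-L(v)|\le0.1L(v)+0.04\epsilon.\tag{5}$$

The batch $S_t$ is independent of $v^{(t)}$. So, except with probability $2T\delta$, inequality (5) holds for all $1\le t\le T$ at $v=a$, and also at $v=v^{(t)}$ whenever $\Delta_t\le200n$. (The step with $t=T$ is used only in the analysis.)

On this event $L_t(a)\le0.7\epsilon$, and (4) gives $\Delta_t\le5n+1.4\eta\epsilon(T-1)\le180n$ for all $t\le T$. Thus (5) applies to every iterate. Summing (4) gives

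$$\frac1T\sum_{t=1}^TL_t(v^{(t)})\le\frac1{1.8}\Big(\frac{5n}{\eta T}+1.4\epsilon\Big)\le0.8\epsilon.$$

By convexity and (5), $L_{\mathcal D_{w^*}}(g_{\bar\theta})\le\frac1T\sum_{t=1}^TL(v^{(t)})\le0.84\epsilon/0.9<\epsilon$. The total failure probability is at most $(2T+1)\delta\le3T\delta$. ∎
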